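# Realizing time-scaled fixed-time stable systems by autonomous feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying an asymptotically stable vector field by a suitable gain produces a fixed-time stable system with a predefined Upper Bound of the Settling Time (*UBST*). In a control system, however, the input can rarely multiply the whole vector field. This paper determines when the time-scaled system can still be obtained by autonomous state feedback, smooth away from the origin. The plant may have constrained inputs that enter nonlinearly and unconstrained inputs that enter affinely. We assume a stabilizing nominal feedback, a gain larger than one, and a connectivity condition on the input values. This condition holds, for instance, for control-affine plants and for plants that are quadratic in unconstrained inputs. We prove that the time-scaled system can be followed with arbitrary accuracy whenever its velocity lies in the closed convex hull of the available velocities, enlarged by the Lie brackets of the affine inputs. For a compact constraint set and an input Lie algebra of constant rank, this is also necessary, even for open-loop controls. With a strict margin, the predefined *UBST* is inherited exactly. If, in addition, the Lyapunov inequality is an equality, the closed loop is conjugate to the time-scaled system. A related Lyapunov criterion needs no connectivity or rank assumption. In the examples, autonomous feedback comes arbitrarily close to the best *UBST* of open-loop control, although the required velocity cannot be selected continuously.

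## 1. Introduction

A system is fixed-time stable if it is asymptotically stable and its trajectories reach the origin before a time that does not depend on the initial condition (Bhat & Bernstein, 2000; Polyakov, 2012). When a deadline has to be met, the designer wants to choose this bound in advance, and wants it to be tight.

Aldana-López et al. (2021) gave a general way of producing such systems. Starting from an asymptotically stable system $\dot x=X(x)$ and a Lyapunov function, they construct a gain $\gamma$ such that $\dot x=\gamma X(x)$ has a predefined *UBST*, and they identify when this bound is the least one. Related scaling results are given by Ozaslan and Jovanović (2024) and Garg (2026). These results assume that the entire vector field can be rescaled. That is reasonable for an algorithm, but not for a plant with drift, few actuators or input constraints. For chains of integrators, a time-dependent change of coordinates removes the difficulty (Song et al., 2017; Aldana-López et al., 2021). For general plants, Garg (2026) lists the extension to control systems as a next step.

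Open-loop controls can produce many velocities that are not directly available. Fast switching yields convex combinations (Warga, 1972), and large oscillations yield Lie brackets (Jurdjevic & Kupka, 1985; Liu, 1997). Stabilizers that use these mechanisms are normally time-varying or sampled (Coron, 1992; Coron & Rosier, 1994; d'Andréa-Novel et al., 2019; Motta & Rampazzo, 2018; Fusco et al., 2023; Grushkovskaya et al., 2026). The reason is that continuous autonomous feedback is subject to topological obstructions (Brockett, 1983; Coron, 1990). Accordingly, the autonomous finite- and fixed-time designs based on Artstein (1983) and Sontag (1989) require the desired decay rate at every point where the input has no first-order effect on the Lyapunov function (Moulay & Perruquetti, 2006; Lopez-Ramirez et al., 2019).

**Contributions:** We show that, once a plant has a stabilizing autonomous feedback, both mechanisms become available to autonomous feedback for increasing its speed.

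- Under a connectivity condition (Assumption 3.1), a time scaling with $\gamma>1$ is realizable whenever a pointwise inclusion holds. For a compact constraint set and constant Lie rank, the inclusion is also necessary, and autonomous feedback follows exactly the same time scalings as open-loop control (Theorem 3.9).
- If the inclusion holds with a margin, the predefined *UBST* is inherited without loss. When the Lyapunov inequality is an equality, the closed loop is the time-scaled system in new coordinates, and the bound is the least one (Theorem 3.10).
- Without any connectivity or rank assumption, the fixed-time decay rate of a Lyapunov function has to be checked only where all input brackets annihilate its gradient. At those points the best input value in a connected component may be used, with no continuous selection (Theorem 3.6).

These are existence results. The feedback laws are smooth away from the origin, but the unconstrained inputs may be unbounded near it. Example 4.3 shows that this cannot be avoided, and Example 4.4 shows that the connectivity condition cannot be dropped.

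The loops in Lemma 3.3 adapt one-dimensional convex integration (Gromov, 1986), with the Lyapunov function as the phase. The displacement of characteristic points in Appendix A was suggested by the elimination lemma of contact topology (Giroux, 1991). No result from either theory is used in the proofs.

**Notation:** We write $M=\mathbb R^n\setminus\{0\}$. Smooth means $C^\infty$. For a vector field $X$ and a function $U$, $XU=\nabla U\cdot X$. A Lyapunov function is continuous, positive definite, radially unbounded, and smooth on $M$. The letter $\Phi$ denotes a smooth positive function on $(0,\infty)$ with $\int_0^\infty\Phi=1$.

## 2. Preliminaries

Consider the plant

$$\dot x=f(x,w)+\sum_{i=1}^m u_i\,g_i(x),\qquad w\in\mathcal W\subset\mathbb R^\ell,\quad u\in\mathbb R^m, \tag{1}$$

where $f$ is smooth on $M\times\mathbb R^\ell$ and the $g_i$ are smooth on $M$. The set $\mathcal W$ is either convex or an embedded submanifold without boundary. Either group of inputs may be absent, that is, $\mathcal W$ may be a point and $m$ may be zero.

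An *autonomous feedback* is a smooth map $(w,u):M\to\mathcal W\times\mathbb R^m$. The origin is assumed to be an equilibrium for some input value, which is applied at $x=0$. Thus a trajectory that reaches the origin stays there. All stability properties are global.

**Definition 2.1.** The *settling time* $T(x_0)\in[0,\infty]$ is the time at which the trajectory from $x_0$ reaches the origin. An asymptotically stable system is *fixed-time stable*, with $T_c$ as a *UBST*, if $T(x_0)\le T_c$ for all $x_0$. The *least UBST* is $\sup_{x_0}T(x_0)$.

If a Lyapunov function satisfies

$$\dot V\le-\frac1{T_c\,\Phi(V)}\quad\text{on }M, \tag{2}$$

then integration gives $T(x_0)\le T_c\int_0^{V(x_0)}\Phi$. Hence $T_c$ is a *UBST*, and it is the least one if equality holds in (2). This is the autonomous criterion of Aldana-López et al. (2021).

**Assumption 2.2.** There are an autonomous feedback $(w_0,u_0)$, with closed-loop field $X$, and a Lyapunov function $V$ such that $XV<0$ on $M$.

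We call this feedback *nominal*. Replacing $f$ by $f+\sum_i u_{0,i}g_i$, we assume from now on that $u_0=0$, so that $X(x)=f(x,w_0(x))$.

*Remark 1.* Assumption 2.2 holds whenever some continuous feedback makes the closed loop continuous on $\mathbb R^n$ and asymptotically stable. Indeed, the converse theorem of Kurzweil (1956) provides $V$, and the strict inequality survives a fine smooth approximation of the feedback on $M$.

### 2.1. Time-scale transformations

Given a smooth gain $\gamma:M\to(1,\infty)$, the time-scaled system is

$$\dot x=Y(x):=\gamma(x)X(x). \tag{3}$$

If $XV\le-\mathcal H(V)$, the gain proposed by Aldana-López et al. (2021) is $\gamma=(T_c\Phi(V)\mathcal H(V))^{-1}$, and then (3) satisfies (2).

**Definition 2.3.** System (3) is *realizable* if, for every compact $K\subset\mathbb R^n$ and every $\varepsilon>0$, some autonomous feedback gives an asymptotically stable closed loop whose trajectories satisfy

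$$\|x(t;x_0)-x_Y(t;x_0)\|<\varepsilon\qquad\text{for all }t\ge0,\ x_0\in K. \tag{4}$$

Here $x_Y$ is the solution of (3).

Let $L(x)$ be the span at $x$ of the $g_i$ and all their iterated Lie brackets. Define the *extended velocity set*

$$\mathcal C(x)=\overline{\operatorname{conv}f(x,\mathcal W)+L(x)}. \tag{5}$$

A point $x$ is *Lie-critical* for a function $U$ if $\nabla U(x)\perp L(x)$. The set of such points is closed. If $m=0$, every point is Lie-critical.

## 3. Main Results

### 3.1. Input values connected to the nominal feedback

Let $x\in M$ and $p\in\mathbb R^n$ satisfy $p\cdot X(x)<0$. Let $\mathcal W_0(x,p)$ be the path component of $w_0(x)$ in the set $\{w\in\mathcal W:\ p\cdot f(x,w)<0\}$, and put

$$\sigma(x,p)=\inf_{w\in\mathcal W_0(x,p)}p\cdot f(x,w).$$

For each $w\in\mathcal W_0(x,p)$ there are a neighborhood $O$ of $x$ and a smooth map $\pi:O\times[0,1]\to\mathcal W$ such that

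$$\pi(\cdot,0)=w_0,\qquad \pi(\cdot,1)=w,\qquad p\cdot f(x,\pi(x,s))<0\quad\text{for all }s. \tag{6}$$

To construct it, first join $w_0(x')$ to $w_0(x)$ by a segment, taken in a chart if $\mathcal W$ is a manifold. Then follow a fixed smooth path from $w_0(x)$ to $w$. The inequality in (6) persists for nearby $(x,p)$, so $\sigma$ is upper semicontinuous.

**Assumption 3.1.** Whenever $p\perp L(x)$ and $p\cdot X(x)<0$, we have $\sigma(x,p)=\inf_{w\in\mathcal W}p\cdot f(x,w)$.

**Proposition 3.2.** *Assumption 3.1 holds in each of the following cases:*

1. *$\mathcal W$ is convex and $f$ is affine in $w$.*
2. *$\mathcal W=\mathbb R^\ell$ and $f$ is a polynomial of degree at most two in $w$.*
3. *$\mathcal W$ is a sphere in $\mathbb R^\ell$, $\ell\ge2$, and $f$ is affine in $w$.*
4. *$\mathcal W$ is convex, $w_0\equiv0$, and $f(x,w)-f(x,0)$ is homogeneous in $w$ of positive degree.*

*Proof.* Let $q(w)=p\cdot f(x,w)$. The set $\{w\in\mathcal W:q(w)<0\}$ is convex in case 1. In case 3 it is the intersection of a sphere with an open half-space, or the whole sphere. In case 4 it is star-shaped about $0$. It is therefore path connected in these three cases.

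In case 2 the set is convex if $q$ is convex. Otherwise $q$ is strictly concave on some line through $w_0(x)$. Along one of the two rays of that line, $q$ decreases to $-\infty$, so $\sigma=-\infty$. ∎

### 3.2. Local acceleration of a decreasing function

Throughout this subsection, $\Omega\subset M$ is open and $U$ is smooth on $\Omega$, with

$$XU<0\ \text{ on }\Omega,\qquad E:=\{x\in\Omega: XU(x)\ge-1\}\ \text{ compact}. \tag{7}$$

The aim is to remove the slow set $E$. A *$\delta$-modification* of $U$ is a smooth function $\tilde U$ with $|\tilde U-U|<\delta$ that equals $U$ outside a compact subset of $\Omega$.

The first lemma lets the input $w$ oscillate, using the value of $U$ in place of time.

**Lemma 3.3.** *Assume (7), and let $\sigma(x,\nabla U(x))<-1$ at every Lie-critical point of $U$ in $E$. For every $\delta>0$ there are a $\delta$-modification $\tilde U$ and a smooth $\tilde w:\Omega\to\mathcal W$, equal to $w_0$ outside a compact set, with the following property. The field $\tilde X=f(\cdot,\tilde w)$ satisfies $\tilde X\tilde U<0$, and the set $\{\tilde X\tilde U\ge-1\}$ is compact and contains no Lie-critical point of $\tilde U$.*

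*Proof.* Put $a(x,w)=-\nabla U(x)\cdot f(x,w)$, and let $E_0$ be the compact set of Lie-critical points in $E$. By (6), we can cover $E_0$ by open sets $O_1,\dots,O_k\subset\Omega$ carrying smooth maps $\pi_\alpha$ with

$$\pi_\alpha(\cdot,0)=w_0,\qquad a(x,\pi_\alpha(x,s))>0,\qquad a(x,\pi_\alpha(x,1))>1\qquad(x\in O_\alpha).$$

Choose nonnegative $\rho_\alpha\in C_c^\infty(O_\alpha)$ such that $\rho_0:=1-\sum_{\alpha\ge1}\rho_\alpha$ is nonnegative and vanishes on $E_0$. Choose $\chi_\alpha\in C_c^\infty(O_\alpha;[0,1])$ equal to one on $\operatorname{supp}\rho_\alpha$, and let $Z=\bigcup_\alpha\operatorname{supp}\chi_\alpha$.

The continuous function

$$I_0(x)=\frac{\rho_0(x)}{a(x,w_0(x))}+\sum_{\alpha\ge1}\frac{\rho_\alpha(x)}{a(x,\pi_\alpha(x,1))}$$

is less than one on $E_0$ and outside $E$. Hence $\{I_0\ge1\}$ is compact and contains no Lie-critical point of $U$. It has a compact neighborhood $E_1\subset\Omega$ with the same property.

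Fix a small $\mu>0$ and $\beta\in C_c^\infty((0,1);[0,1])$ equal to one on $[\mu,1-\mu]$. Divide $[0,1]$ into consecutive intervals $[s_\alpha,s_\alpha+l_\alpha]$ of lengths $l_\alpha=(\rho_\alpha(x)+\mu)/(1+k\mu)$, for $1\le\alpha\le k$, and a remainder. On the $\alpha$-th interval, for $x\in O_\alpha$, set

$$\Pi(x,s)=\pi_\alpha\Big(x,\ \chi_\alpha(x)\,\beta\big((s-s_\alpha)/l_\alpha\big)\Big).$$

Set $\Pi(x,s)=w_0(x)$ in all other cases. Then $\Pi$ extends to a smooth map that is $1$-periodic in $s$, and $a(x,\Pi(x,s))>0$. As $\mu\to0$,

$$I(x):=\int_0^1\frac{ds}{a(x,\Pi(x,s))}\longrightarrow I_0(x)$$

uniformly on $Z$. Fix $\mu$ such that $I<1$ on $Z\setminus\operatorname{int}E_1$.

The function

$$\psi(x,s)=\int_0^s\Big(\frac1{I(x)\,a(x,\Pi(x,s'))}-1\Big)\,ds'$$

is periodic in $s$ and vanishes for $x\notin Z$. For $r>0$ define

$$\tilde U=U+r\,\psi(x,U/r),\qquad \tilde w(x)=\Pi(x,U(x)/r).$$

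Then, with errors that are uniform and supported in $Z$,

$$\nabla\tilde U=\frac{\nabla U}{I\,a(x,\tilde w)}+O(r),\qquad \tilde X\tilde U=-\frac1I+O(r).$$

Outside $Z$ we have $I=I_0$. So, for small $r$, $\tilde X\tilde U<0$ and $\{\tilde X\tilde U\ge-1\}\subset E_1$.

By compactness, there are finitely many brackets whose derivatives of $U$ do not vanish simultaneously on $E_1$. The formula for $\nabla\tilde U$ shows that the same holds for $\tilde U$ when $r$ is small. ∎

The next lemma removes one level of brackets. It bends the level sets slightly, so that they are closely spaced wherever the given fields are all tangent to them. Here $X$ may be any smooth vector field.

**Lemma 3.4.** *Assume (7), and let $b_1,\dots,b_q$ be smooth vector fields. Suppose that at each point of $E$ some $b_iU$ or some $[b_i,b_j]U$ is nonzero. For every $\delta>0$ there is a $\delta$-modification $\tilde U$ such that $X\tilde U<0$, the set $\{X\tilde U\ge-1\}$ is compact, and at each of its points some $b_i\tilde U$ is nonzero.*

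*Proof.* Let $\xi=(b_1U,\dots,b_qU)$, $A_{ij}=b_i(b_jU)$ and $a=-XU>0$. The set $K=\{x\in E:\xi(x)=0\}$ is compact, and we may assume it is nonempty. Since $A_{ij}-A_{ji}=[b_i,b_j]U$, the matrix $A(x)$ is not symmetric for $x\in K$. Fix $\varepsilon>0$ with $2\varepsilon<\min_K a$, and put $\nu=2^n$.

*Step 1: a partition of unity.* Apply Proposition A.1 to each $A(x)$, $x\in K$, with accuracy $\varepsilon/\nu$. Take a smooth partition of unity of $\mathbb R^n$ formed by products of one-dimensional bump functions on a fine cubic grid. The parities of the grid indices divide it into $\nu$ classes, and the supports within each class are disjoint.

Keep the functions whose supports meet $K$, multiply them by $1-\varepsilon$, and call them $\rho_\alpha$. Then $\rho=\sum_\alpha\rho_\alpha\le1-\varepsilon$, with equality on $K$. If the grid is fine enough, $Z=\operatorname{supp}\rho$ lies in $\Omega$, and each $A(\operatorname{supp}\rho_\alpha)$ lies in one of the open sets $\mathcal A_\alpha$ given by Proposition A.1. Let $Q_\alpha$ be the corresponding function.

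If $\rho_\alpha$ belongs to the class $c\in\{0,\dots,\nu-1\}$, put $\hat Q_\alpha(\eta,s)=Q_\alpha(\eta,\nu s-c)$ for $s\in[0,1]$. Here $Q_\alpha$ is continued by $0$ for negative arguments and by $1$ for arguments above one. Extend to all real $s$ by $\hat Q_\alpha(\eta,s+1)=\hat Q_\alpha(\eta,s)+1$. For $\mu>0$ define

$$P(x,\eta,s)=(1-\rho(x))\,s+\sum_\alpha\rho_\alpha(x)\,\hat Q_\alpha\Big(\frac{\eta}{\sqrt{\rho_\alpha(x)+\mu}},\,s\Big).$$

Then $\partial_sP\ge\varepsilon$. The function $P-s$ is periodic in $s$, vanishes for $x\notin Z$, and is bounded together with its first derivatives.

*Step 2: an estimate for $P$.* We claim that, for small $\mu$,

$$x\in Z,\quad \xi(x)=0,\quad \eta=A(x)\nabla_\eta P(x,\eta,s)\quad\Longrightarrow\quad \partial_sP(x,\eta,s)<a(x). \tag{8}$$

For a given $(x,s)$, at most one term of the sum contributes to $\nabla_\eta P$ or to $\partial_sP$. If none does, $\partial_sP=1-\rho$. Otherwise, call its index $\alpha$ and put $\eta'=\eta/\sqrt{\rho_\alpha+\mu}$. The equation in (8) becomes

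$$\eta'=\frac{\rho_\alpha}{\rho_\alpha+\mu}\,A(x)\,\nabla\hat Q_\alpha(\eta',s).$$

If $\rho_\alpha(x)\ge\sqrt\mu$, the scalar factor is within $\sqrt\mu$ of one. For small $\mu$ the resulting matrix lies in $\mathcal A_\alpha$, and therefore $\partial_s\hat Q_\alpha<\varepsilon$. If $\rho_\alpha(x)<\sqrt\mu$, the contribution of this term to $\partial_sP$ is at most $C\sqrt\mu$, with $C$ independent of $\mu$. In every case,

$$\partial_sP\le1-(1-\varepsilon)\rho(x)+C\sqrt\mu .$$

On $K$ we have $1-(1-\varepsilon)\rho\le2\varepsilon<a$. At the other points of $Z\cap\{\xi=0\}$ we have $1-(1-\varepsilon)\rho\le1<a$. Since $Z\cap\{\xi=0\}$ is compact, (8) holds for small $\mu$. Fix such a $\mu$.

*Step 3: the modified function.* For $r>0$ define $U_r$ implicitly by

$$U(x)=r^2P\big(x,\ \xi(x)/r,\ U_r(x)/r^2\big).$$

The function $U_r$ is smooth, equals $U$ outside $Z$, and satisfies $U_r-U=O(r^2)$. Write $\eta=\xi/r$ and differentiate along $X$ and along $b_i$. This gives, uniformly on $Z$,

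$$\partial_sP\cdot XU_r=-a+O(r),\qquad \partial_sP\cdot b_iU_r=r\,(\eta-A\nabla_\eta P)_i+O(r^2). \tag{9}$$

Thus $XU_r<0$ for small $r$. The set $\{XU_r\ge-1\}$ is closed and contained in $E\cup Z$, so it is compact.

Suppose that, along a sequence $r\to0$, there are points $x_r$ with $XU_r(x_r)\ge-1$ and $b_iU_r(x_r)=0$ for all $i$. These points lie in $Z$, because $K\subset Z$ and $U_r=U$ outside $Z$. By (9), $\eta_r=\xi(x_r)/r$ is bounded. Pass to a subsequence along which $x_r$, $\eta_r$ and $U_r(x_r)/r^2$ modulo one converge.

The limit satisfies the hypotheses of (8). The first identity in (9) gives $a\le\partial_sP$ there, which contradicts (8). Hence $\tilde U=U_r$ has the required properties for small $r$. ∎

**Proposition 3.5.** *Assume (7), and let $\sigma(x,\nabla U(x))<-1$ at every Lie-critical point of $U$ in $E$. For every $\delta>0$ there are a $\delta$-modification $\tilde U$ and an autonomous feedback, nominal outside a compact subset of $\Omega$, whose closed-loop field $F$ satisfies $F\tilde U<-1$ on $\Omega$.*

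*Proof.* Apply Lemma 3.3 with tolerance $\delta/2$, and denote the resulting field by $\tilde X$. If $m=0$, the new slow set is empty and the proof is complete.

Otherwise, let $\mathcal G_1=\{g_1,\dots,g_m\}$, and let $\mathcal G_{j+1}$ consist of $\mathcal G_j$ and the brackets of pairs of its elements. The new slow set is compact and contains no Lie-critical point. So there is a $k$ such that, at each of its points, some element of $\mathcal G_k$ gives a nonzero derivative.

Apply Lemma 3.4 to $\tilde X$, successively with the families $\mathcal G_{k-1},\dots,\mathcal G_1$ and with tolerances $\delta/(2k)$. We obtain $\tilde U$ such that $\sum_i(g_i\tilde U)^2>0$ on the compact set $\tilde E=\{\tilde X\tilde U\ge-1\}$.

Take a nonnegative $\chi\in C_c^\infty(\Omega)$ equal to one on $\tilde E$, and use $w=\tilde w$ and $u_i=-\Lambda\chi\,g_i\tilde U$. Then

$$F\tilde U=\tilde X\tilde U-\Lambda\chi\sum_i(g_i\tilde U)^2,$$

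which is less than $-1$ everywhere when $\Lambda$ is large. ∎

### 3.3. Lyapunov analysis for fixed-time stabilization with predefined *UBST*

The following theorem does not use Assumption 3.1.

**Theorem 3.6** (Lyapunov characterization). *Given $\Phi$ and $T_c>0$, the following statements are equivalent.*

1. *Some autonomous feedback and some Lyapunov function $\tilde V$ satisfy (2) with strict inequality.*
2. *Assumption 2.2 holds with a nominal feedback and a function $V$ such that*

$$\sigma(x,\nabla V(x))<-\frac1{T_c\,\Phi(V(x))}\qquad\text{at every Lie-critical point of }V. \tag{10}$$

*Under 2, the function $\tilde V$ can be chosen with $|\tilde V-V|\le\epsilon(V)$ on $M$, for any given positive continuous function $\epsilon$ on $(0,\infty)$.*

*Proof.* If 1 holds, take that feedback as the nominal one and $V=\tilde V$.

Assume 2. Put $G(v)=T_c\int_0^v\Phi$ and $U_0=G(V)$. Then $U_0$ takes values in $(0,T_c)$, and $\sigma(x,\nabla U_0)<-1$ at Lie-critical points. Choose increasing levels $(a_j)_{j\in\mathbb Z}$ that tend to $0$ and to $T_c$. The shells $Z_j=\{a_j\le U_0\le a_{j+1}\}$ are compact. By upper semicontinuity, there are $\varepsilon_j\in(0,1)$ such that $(1-\varepsilon_j)\,\sigma(x,\nabla U_0)<-1$ at the Lie-critical points in $Z_j$.

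Choose a diffeomorphism $\psi$ of $(0,T_c)$ that fixes every $a_j$ and satisfies

$$\psi'\ge1-\varepsilon_j\ \text{ on }[a_j,a_{j+1}],\qquad \psi'(a_j)\min_{U_0=a_j}|XU_0|>1 .$$

This is possible because the large values of $\psi'$ can be confined to short intervals. The function $U=\psi(U_0)$ satisfies the hypotheses of Proposition 3.5 in the interior of each $Z_j$.

The resulting modifications have disjoint, locally finite supports. Together they give a feedback and a function $\tilde U$ with $F\tilde U<-1$ on $M$. Every trajectory in $Z_j$ enters through the level $a_{j+1}$ and leaves through the level $a_j$. Since $\tilde U=U_0$ on these levels, $\tilde U$ maps $Z_j$ into $[a_j,a_{j+1}]$.

It follows that $\tilde V=G^{-1}(\tilde U)$ is a Lyapunov function that satisfies (2) strictly. It is as close to $V$ as required if the levels are fine enough. ∎

*Remark 2.* For a control-affine plant, the classical condition imposes the decay rate wherever $g_iV=0$ for all $i$. Theorem 3.6 imposes it only on the smaller set of Lie-critical points. At the remaining points, decrease at any rate suffices.

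*Remark 3.* If (10) holds only on $\{V\ge v_0\}$, the same proof applies to the shells outside that level. The resulting feedback is nominal on $\{V\le v_0\}$, and it brings every trajectory into that set within the time $T_c\int_{v_0}^\infty\Phi$. A regular local controller can therefore be kept.

### 3.4. Realization of time-scaled systems

Let $S=\{V=1\}$. Since $YV<0$ and the shells of $V$ are compact, every orbit of $Y$ crosses each positive level of $V$ exactly once. Its flow therefore identifies $M$ with an open set

$$\mathcal D=\{(\tau,y)\in\mathbb R\times S:\ -T_-(y)<\tau<T_+(y)\},$$

where $T_\pm$ may be infinite. In these coordinates $Y=\partial_\tau$ and $X=\gamma^{-1}\partial_\tau$.

A *graph* is a subset $\{\tau=h(y)\}$ of $\mathcal D$ with $h$ smooth. The level sets of $V$ are graphs. Distances in $S$ are measured in $\mathbb R^n$.

We first work under a margin condition:

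$$\text{there is a continuous }\bar\gamma>\gamma\text{ such that }\bar\gamma(x)X(x)\in\mathcal C(x)\text{ for all }x\in M. \tag{11}$$

The next lemma gives trajectories that run ahead of those of (3) while staying close to its orbits.

**Lemma 3.7.** *Let Assumptions 2.2 and 3.1 and condition (11) hold. Let $h<h'$ be graphs and $\varepsilon>0$. There is an autonomous feedback, nominal outside a compact subset of the open slab between the graphs, with the following properties.*

1. *Every trajectory that meets the slab crosses it once, from $h$ to $h'$.*
2. *During the crossing, the coordinate $y$ varies by less than $\varepsilon$.*
3. *The crossing time is strictly less than the increment of $\tau$.*

*Proof.* Put $D=h'-h$ and $D_0=\min D$. Decrease $\varepsilon$ so that $h$ varies by at most $D_0/2$ over distances $\varepsilon$. On the closed slab, choose constants $c$ and $B$ with $1<c<\bar\gamma/\gamma$ and $B\ge\gamma$. Then choose $\delta>0$ with

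$$3\delta<(1-1/c)\,D_0/2 .$$

We construct walls that confine the trajectories. Divide the slab into $J$ layers by the graphs $h+jD/J$, $0\le j\le J$. Put $d=\varepsilon/(2J\sqrt n)$ and, for $1\le j\le J$,

$$\Gamma_j=\{y\in S:\ y_i\in d\,(\mathbb Z+j/J)\text{ for some }i\}.$$

Let $\mathcal N$ be the compact set formed by the $J+1$ graphs and, in the $j$-th closed layer, the segments of $Y$-orbits over $\Gamma_j$.

A point $y$ belongs to at most $n$ of the sets $\Gamma_j$. Each $Y$-orbit thus meets $\mathcal N$ in a set of $\tau$-measure at most $n\max D/J$. Take $J$ so large that this is less than $\delta/B$. The corresponding measure for a closed neighborhood of $\mathcal N$ is upper semicontinuous in $y$, and decreases to the measure for $\mathcal N$ as the neighborhood shrinks. By compactness of $S$, the same bound holds for a small neighborhood.

Hence there is a smooth $\omega$ with $0\le\omega\le B$, equal to $B$ near $\mathcal N$, such that $\int_{h(y)}^{h'(y)}\omega\,d\tau<\delta$ for every $y$. Define

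$$U(\tau,y)=-\frac\tau c-\int_{h(y)}^\tau\omega(\tau',y)\,d\tau' .$$

Then $XU<0$ and $\bar\gamma XU<-1$ on the slab, and $XU<-1$ near $\mathcal N$. So (7) holds on the open set $\Omega$ obtained by removing $\mathcal N$ from the slab. At a Lie-critical point, Assumption 3.1 and (11) give

$$\sigma(x,\nabla U)=\inf_{w\in\mathcal W}\nabla U\cdot f(x,w)\le\nabla U\cdot\bar\gamma X<-1 .$$

Proposition 3.5 provides a feedback and a $\delta$-modification with $F\tilde U<-1$ on the whole closed slab, and with $F=X$ near $\mathcal N$.

Every trajectory therefore leaves the slab in both time directions. It crosses the $J+1$ graphs only towards increasing $\tau$, which proves item 1.

The wall segments are closed-loop orbit segments that span their layer. By uniqueness of solutions, in each layer $y$ is either constant or confined to one grid cube. Its total variation in diameter is at most $Jd\sqrt n<\varepsilon$, which proves item 2.

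Finally, the increment $\Delta\tau$ is at least $D_0/2$. The crossing time is at most the decrease of $\tilde U$, which is at most $\Delta\tau/c+3\delta<\Delta\tau$. This proves item 3. ∎

The nominal loop is slower than (3). Alternating it with the passages of Lemma 3.7 restores the timing exactly.

**Lemma 3.8.** *Under the hypotheses of Lemma 3.7, let $\varepsilon_0>0$. There are an autonomous feedback and increasing graphs $(h_j)_{j\in\mathbb Z}$, with $h_0=0$, that have the following properties.*

1. *On the graphs $h_j$, $V$ tends uniformly to $0$ as $j\to+\infty$ and to $+\infty$ as $j\to-\infty$. Every closed-loop orbit crosses each graph once.*
2. *Along each orbit, $y$ varies by at most $\varepsilon_0$.*
3. *Let $\zeta(x)$ be the signed closed-loop time from $S$ to $x$. Then $\zeta=\tau$ on each graph $h_j$, and $|\zeta-\tau|\le2\varepsilon_0$ on $M$.*

*In particular, the closed loop is asymptotically stable.*

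*Proof.* Choose a continuous $e:\mathcal D\to(0,\varepsilon_0]$ such that the segment $[\tau-e,\tau+e]\times\{y\}$ lies in $\mathcal D$. Choose a smooth $d:\mathcal D\to(0,\infty)$ such that $d\le e/2$ and $2d$ is smaller than the integrals of $\gamma-1$ over both $[\tau+e/2,\tau+e]$ and $[\tau-e,\tau-e/2]$.

Suppose $h_j$ has been constructed for some $j\ge0$, and put $D(y)=d(h_j(y),y)$. Apply Lemma 3.7 between $h_j$ and $h_j+D$, with a tolerance $\varepsilon_j\le2^{-j-2}\varepsilon_0$. Take it so small that $h_j$ varies by less than $\min D$ over distances $\varepsilon_j$.

For the trajectory that leaves this slab over $y$, let $\lambda(y)$ be the increment of $\tau$ minus the crossing time. By transversality $\lambda$ is smooth, and $0<\lambda<2D$.

Continue with the nominal feedback. It needs the time $\gamma\,d\tau$ to advance by $d\tau$. Define $h_{j+1}$ by

$$\int_{h_j(y)+D(y)}^{h_{j+1}(y)}(\gamma-1)\,d\tau=\lambda(y).$$

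By the choice of $d$, this equation has a unique solution, with $h_j+D<h_{j+1}<h_j+\varepsilon_0$. The solution is smooth by the implicit function theorem. The time from $h_j$ to $h_{j+1}$ now equals the increment of $\tau$. The graphs with $j<0$ are constructed in the same way, in reversed time.

For fixed $y$, the points $(h_j(y),y)$ cannot accumulate in $\mathcal D$, since $d$ is positive and continuous. So $V(h_j(y),y)$ tends monotonically to $0$ as $j\to+\infty$ and to $+\infty$ as $j\to-\infty$. The convergence is uniform by Dini's theorem. The modifications are therefore locally finite and define a smooth feedback on $M$. This proves item 1, and summing the tolerances proves item 2.

By construction, $\zeta=\tau$ on each graph. Now let $x=(\tau,y)$ lie between $h_j$ and $h_{j+1}$. Let its trajectory meet these graphs over $y'$ and $y''$, respectively. Then

$$h_j(y')\le\zeta(x)\le h_{j+1}(y''),\qquad h_j(y)\le\tau\le h_{j+1}(y).$$

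For $j\ge0$, the function $h_j$ varies by less than $\varepsilon_0$ among $y,y',y''$, and $h_{j+1}-h_j<\varepsilon_0$. This gives $|\zeta-\tau|\le2\varepsilon_0$. The case $j<0$ is symmetric.

Finally, the sets $\{\tau\ge h_j\}\cup\{0\}$ are forward invariant, form a neighborhood basis of the origin, and cover $\mathbb R^n$. Every trajectory enters each of them. ∎

**Theorem 3.9** (Characterization of realizable time scalings). *Let Assumptions 2.2 and 3.1 hold, and let $\gamma:M\to(1,\infty)$ be smooth. Consider the following statements.*

1. *$\gamma(x)X(x)\in\mathcal C(x)$ for every $x\in M$.*
2. *System (3) is realizable by autonomous feedback.*
3. *Every trajectory of (3) starting in $M$ is, on some initial time interval, a uniform limit of trajectories of (1) with measurable $w$ and integrable $u$.*

*Then 1 implies 2, and 2 implies 3. If $\mathcal W$ is compact and $\dim L$ is constant on $M$, the three statements are equivalent.*

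*Proof.* We first show that (11) implies 2. Use the feedback of Lemma 3.8. Along its trajectories $\dot\zeta=1$, so that, until the origin is reached,

$$|\tau(x(t))-\tau(x_0)-t|\le4\varepsilon_0,\qquad \|y(x(t))-y(x_0)\|\le\varepsilon_0 . \tag{12}$$

The trajectory of (3) has the coordinates $(\tau(x_0)+t,\,y(x_0))$.

Given $K$ and $\varepsilon$, choose $v>0$ such that $\{V\le v\}$ lies in the open ball of radius $\varepsilon/2$. Choose $v_1>v$ with $K\subset\{V\le v_1\}$. Suppose first that $x_Y(t)$ lies in the compact shell $\{v/2\le V\le v_1\}$. For small $\varepsilon_0$, (12) and uniform continuity of the coordinates near that shell keep $x(t)$ away from the origin and within $\varepsilon$ of $x_Y(t)$.

Suppose next that $V(x_Y(t))\le v/2$. The levels $V=v$ and $V=v/2$ are disjoint compact graphs. For small $\varepsilon_0$, (12) therefore gives $V(x(t))\le v$. This proves (4).

Now assume 1. For $0<\mu<1$, the gain $\gamma_\mu=\gamma-\mu(\gamma-1)$ exceeds one and satisfies (11) with $\bar\gamma=\gamma$. So $\gamma_\mu X$ is realizable. As $\mu\to0$, its trajectories converge to those of (3), uniformly for $t\ge0$ and $x_0\in K$. This follows from continuous dependence on compact shells and from the decrease of $V$. Hence 2 holds.

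Statement 2 clearly implies 3.

Finally, assume 3, with $\mathcal W$ compact and $\dim L$ constant. Fix $x_0\in M$ and $p\perp L(x_0)$. The distribution $L$ is involutive. By Frobenius' theorem there is a smooth function $\phi$ near $x_0$ with $\nabla\phi(x_0)=p$ and $g_i\phi\equiv0$ for all $i$.

Let $\varepsilon>0$. In a small neighborhood of $x_0$, every trajectory of (1) satisfies

$$\frac{d}{dt}\phi(x(t))\ge\min_{w\in\mathcal W}p\cdot f(x_0,w)-\varepsilon .$$

The integrated inequality passes to uniform limits. Letting the time interval and $\varepsilon$ tend to zero gives $p\cdot Y(x_0)\ge\min_wp\cdot f(x_0,w)$.

A linear function that is bounded below on $\mathcal C(x_0)$ must annihilate $L(x_0)$. Hence no hyperplane strictly separates $Y(x_0)$ from $\mathcal C(x_0)$, and 1 follows. ∎

Closeness of trajectories does not by itself bound the settling time. The following theorem transfers the bound as well.

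**Theorem 3.10** (Generating closed loops with predefined least *UBST*). *Let Assumptions 2.2 and 3.1 and condition (11) hold, and suppose that (3) satisfies (2) with the function $V$. For every compact $K$ and every $\varepsilon>0$, there is an autonomous feedback that satisfies (4) and makes (1) fixed-time stable with $T_c$ as a UBST.*

*If equality holds in (2), there is also a homeomorphism $\varphi$ of $\mathbb R^n$ that fixes the origin, is a diffeomorphism of $M$, and moves points of $K$ by less than $\varepsilon$, such that the closed-loop field satisfies*

$$F(\varphi(x))=D\varphi(x)\,\gamma(x)X(x),\qquad x\in M. \tag{13}$$

*In this case $V\circ\varphi^{-1}$ satisfies (2) with equality along the closed loop, and $T_c$ is the least UBST.*

*Proof.* Use the feedback of Lemma 3.8 with $\varepsilon_0$ small, so that (4) holds. By (2),

$$T_+\le T_c\int_0^1\Phi,\qquad T_-\le T_c\int_1^\infty\Phi . \tag{14}$$

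Since $\zeta=\tau$ on all the graphs, the closed-loop time between any two of them is at most $\sup T_++\sup T_-\le T_c$. By item 1 of Lemma 3.8, every trajectory reaches the origin within $T_c$.

Suppose equality holds in (2). Then equality holds in (14), so $T_\pm$ are constant and $\mathcal D=(-T_-,T_+)\times S$. Moreover, $h_j\to T_+$ as $j\to+\infty$ and $h_j\to-T_-$ as $j\to-\infty$, uniformly. On every closed-loop orbit, $\zeta$ thus ranges over exactly $(-T_-,T_+)$.

Define $\varphi(\tau,y)$ as the point reached from $(0,y)$ by the closed-loop flow in time $\tau$. Every orbit crosses $S$ once and transversally, so $\varphi$ is a diffeomorphism of $M$, and it satisfies (13). It preserves each side of $S$, so it extends to a homeomorphism of $\mathbb R^n$ that fixes the origin.

By Lemma 3.8, $\varphi$ changes $\tau$ by at most $2\varepsilon_0$ and $y$ by at most $\varepsilon_0$. The argument following (12) shows that it moves points of $K$ by less than $\varepsilon$. The last assertion follows from (13). ∎

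*Remark 4.* If $m=0$ and $f(x,w)\to0$ as $x\to0$, uniformly in $w\in\mathcal W$, then all closed loops constructed above are continuous on $\mathbb R^n$. A state-dependent bound on the input can be included in $f$, as in the first example below.

## 4. Examples of plants with predefined *UBST*

### 4.1. Plants for which autonomous feedback approaches the open-loop bound

**Example 4.1.** Identify $\mathbb R^2$ with $\mathbb C$, and consider

$$\dot z=-\lambda z+v^2,\qquad v\in\mathbb C,\quad |v|^2\le b(|z|). \tag{15}$$

Here $\lambda>0$, and $b$ is smooth and positive on $(0,\infty)$ with $b(0^+)=0$. Suppose that

$$T^*=\int_0^\infty\frac{dr}{\lambda r+b(r)}<\infty,$$

as is the case for $b(r)=r^{1/2}+r^2$. Since $\frac{d}{dt}|z|\ge-\lambda|z|-b(|z|)$, no control achieves a *UBST* below $T^*$.

The optimal input satisfies $v^2=-b\,z/|z|$, and this equation has no continuous solution on a circle. More generally, a nonvanishing field $v(z)^2$ has even winding number. Every continuous feedback therefore has, on each circle, a point where $\frac d{dt}|z|\ge-\lambda|z|$. So $V=|z|$ cannot certify any improvement directly. For $\lambda=0$, the same parity argument rules out continuous asymptotic stabilization altogether (Coron, 1990).

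Write $v=\sqrt b\,w$ with $|w|\le1$, and take $w_0=0$. Case 4 of Proposition 3.2 applies, and $\mathcal C(z)$ is the disc of radius $b(|z|)$ centered at $-\lambda z$. For $0<\vartheta<1$, the gain $\gamma=1+\vartheta b/(\lambda|z|)$ satisfies (11). It gives equality in (2), with $V=|z|$ and

$$\frac1{T_c\Phi(r)}=\lambda r+\vartheta b(r),\qquad T_c=\int_0^\infty\frac{dr}{\lambda r+\vartheta b(r)}.$$

As $\vartheta$ ranges over $(0,1)$, this integral ranges over $(T^*,\infty)$. By Theorem 3.10, **every $T_c>T^*$ is the least *UBST* of some autonomous feedback for (15)**. The feedback is continuous on the whole plane, because $|v|^2\le b(|z|)$.

**Example 4.2.** Let $D$ be symmetric positive definite, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Let $B_1,\dots,B_m$ be skew-symmetric matrices that generate $\mathfrak{so}(n)$, where $n\ge2$. Consider

$$\dot x=-\frac{Dx}{\|x\|\,\Phi(\|x\|)}+\sum_iu_iB_ix .$$

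This is a fixed-time version of the problem of stabilization by rotation (Crauel et al., 2007). Put $R=\int_0^{\|x\|}\Phi$ and $\theta=x/\|x\|$. For every input, $\dot R=-\theta^TD\theta$. Hence the least *UBST* with zero input is $1/\lambda_{\min}$, and no control achieves a *UBST* below $1/\lambda_{\max}$.

Take $u=0$ as the nominal feedback, and let $e$ be a unit eigenvector for $\lambda_{\max}$. Given a small $c>0$, choose a smooth positive function $\epsilon$ on $(0,1)$ such that

$$\epsilon(R)\le\tfrac12\min(R,1-R),\qquad |\epsilon'|\le c,\qquad \epsilon(R)\,\|X\theta\|\le c .$$

Put $U=R+\epsilon(R)\,e\cdot\theta$. Then $XU\le-\lambda_{\min}(1-c)+c<0$.

The space $L(x)$ is tangent to the sphere through $x$, so the Lie-critical points of $U$ are those with $\theta=\pm e$. At these points $X\theta=0$ and $XU\le-\lambda_{\max}(1-c)$.

Define $V$ by $\int_0^V\Phi=U$. Theorem 3.6 shows that **every $T_c>1/\lambda_{\max}$ is a *UBST* for some autonomous feedback**. This holds with two inputs in every dimension, since $\mathfrak{so}(n)$ can be generated by two matrices.

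### 4.2. Examples on the role of the restrictions

**Example 4.3.** Consider

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=-x_3+x_1^2+x_1^3u_2 .$$

The feedback $u=-(x_1,x_2)$ is asymptotically stabilizing, and $L(x)=\mathbb R^3$. A function with $XV<0$ then has no Lie-critical point. By Theorem 3.6, any predefined *UBST* can be achieved by autonomous feedback.

Suppose, however, that $|u_2|\le C$ near the origin. Wherever $|x_1|\le1/C$, we have $\dot x_3\ge-x_3$. A trajectory that starts with $x_3>0$ and stays near the origin cannot reach it in finite time. So no locally bounded controller, autonomous or not, gives finite-time stability. The theorems therefore cannot guarantee bounded unconstrained inputs near the origin.

**Example 4.4.** Let $n=1$, $m=0$, $\mathcal W=[-1,1]$, and put $s(x)=(x^2-1)/(x^2+1)$. Consider

$$\dot x=-\frac{\operatorname{sign}(x)}{\Phi(|x|)}\,a(x,w),\qquad a(x,w)=(1-4w^2)\big(1-4w^2(1+4s(x)w)\big).$$

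The nominal feedback $w_0=0$ gives $a=1$ and a least *UBST* equal to one. Since $a(x,\pm1)=9\pm48s(x)$, we have $9X(x)\in\mathcal C(x)$ everywhere. Open-loop controls bring every state to the origin within the time $1/9$.

A continuous stabilizing feedback must keep $a>0$ for $x>0$, so it never takes the values $w=\pm1/2$ there. It cannot stay in $w>1/2$, because $a<0$ in that range when $s=-1/2$. It cannot stay in $w<-1/2$, because $a<0$ in that range when $s=1/2$.

Thus $|w|<1/2$, and in this range $a\le(1-4w^2)(1+4w^2)\le1$. No continuous autonomous feedback is faster than the nominal one. Assumption 3.1 therefore cannot be removed from Theorems 3.9 and 3.10.

## 5. Conclusions and future work

We studied when a fixed-time stable system obtained by time scaling can be implemented as the closed loop of a given plant. For accelerating gains, and under the connectivity condition, the inclusion $\gamma X\in\mathcal C$ is sufficient. It is also necessary when the constraint set is compact and the input Lie algebra has constant rank. With a margin, the predefined *UBST* is preserved. If the Lyapunov inequality is also an equality, the closed loop is conjugate to the time-scaled system.

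The feedback laws obtained here vary rapidly in space, and we have not estimated their derivatives. Such estimates are needed to assess sampling and measurement noise. Gains smaller than one, output feedback, and the exact speed limit when Assumption 3.1 fails are not covered by our results.

## Appendix A. Construction of the auxiliary function $Q$

**Proposition A.1.** *Let $A\in\mathbb R^{q\times q}$ be nonsymmetric, and let $\varepsilon>0$. There are a smooth $Q:\mathbb R^q\times[0,1]\to\mathbb R$ and an open neighborhood $\mathcal A$ of $A$ such that:*

1. *$Q=0$ for $s$ near $0$, $Q=1$ for $s$ near $1$, and $\partial_sQ\ge0$;*
2. *$Q$ is independent of $\eta$ for large $\|\eta\|$;*
3. *$\partial_sQ(\eta,s)<\varepsilon$ whenever $\eta=A'\nabla_\eta Q(\eta,s)$ with $A'\in\mathcal A$.*

*Proof.* Call $Q$ an *$(A,\varepsilon)$-profile* if it satisfies item 1, has bounded $\eta$-gradient, and satisfies $\partial_sQ<\varepsilon$ at all solutions of

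$$\eta=A\nabla_\eta Q(\eta,s). \tag{16}$$

*Reductions.* It suffices to construct a profile. Indeed, for all matrices near $A$, the solutions of (16) lie in a fixed bounded set. Item 3 then follows by compactness.

To obtain item 2, replace $Q$ by $\chi(\eta/R)\,Q+(1-\chi(\eta/R))\,Q_0(s)$. Here $\chi$ is a compactly supported cutoff with values in $[0,1]$, equal to one near zero, and $Q_0$ satisfies item 1. The gradient is bounded uniformly for $R\ge1$. For large $R$, all solutions therefore lie in the region where $Q$ is unchanged.

Choose indices with $A_{ij}\ne A_{ji}$, and let $Q$ depend only on $\eta_i$, $\eta_j$ and $s$. This reduces the problem to $q=2$. Also, if $Q$ is an $(A,\varepsilon)$-profile and $B$ is invertible, then $Q(B\eta,s)$ is a $(B^{-1}AB^{-T},\varepsilon)$-profile. So we may replace $A$ by any congruent matrix.

We use the following assembly rule. Suppose that at most four smooth paths $Q^k(\eta,s)$, $s\in[0,1]$, join $0$ consecutively to a constant $\Lambda>0$. Suppose that they are nondecreasing in $s$, have bounded $\eta$-gradients, and satisfy $\partial_sQ^k\le c'$ at their solutions of (16). Concatenate them into a path $Q$, with reparametrizations that have slope at most eight and are stationary near the junctions and endpoints. Then $\Lambda^{-1}Q(\sqrt\Lambda\,\eta,s)$ is an $(A,9c'/\Lambda)$-profile.

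Write $A=\Sigma+tJ$, where $\Sigma$ is symmetric, $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $t\ne0$.

*Case 1: $\Sigma=0$ or $\det\Sigma<0$.* There is a basis of vectors that are isotropic for $\Sigma$. After ordering and scaling this basis,

$$A=\begin{pmatrix}0&1\\\kappa&0\end{pmatrix},\qquad -1\le\kappa<1 .$$

Equation (16) reads $\eta_1=\partial_2Q$ and $\eta_2=\kappa\,\partial_1Q$.

Let $0<c<\min(1,1-\kappa)$. For a sufficiently small $\delta>0$, there is a smooth nonincreasing $N:\mathbb R\to[c,1]$ with

$$N=1\ \text{ on }(-\infty,\delta],\qquad N=c\ \text{ on }[1,\infty),\qquad |rN'(r)|\le c\,N(r).$$

It is obtained by letting $\log N$ vary slowly with $\log r$. Choose a bounded smooth function $a$ with $0\le a'\le1$ and $a(r)=r+\delta$ on $[0,1]$. Then $a(r)>r$ for all $r\le1$. Put

$$C=\sup|a|,\qquad \mu=c/C,\qquad H(r)=\mu\tanh(r/\mu),\qquad v(r)=(1-\kappa)N(r)+\kappa rN'(r).$$

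In the formulas below, $a$, $N$ and $v$ are evaluated at $\eta_1$. Define

$$\begin{aligned}
Q^1&=s\,\big(aH(\eta_2)+c\big),\\
Q^2&=c+sv+aH(\eta_2-s\kappa N'),\\
Q^3&=c+v+(1-s)\,aH(\eta_2-\kappa N')+sc,\\
Q^4&=2c+v+s\,(1-\kappa+c-v).
\end{aligned}$$

These paths have bounded gradients and join $0$ consecutively to $\Lambda=1-\kappa+3c$.

Since $|aH|\le c$, both $\partial_sQ^1$ and $\partial_sQ^3$ lie in $[0,2c]$ everywhere.

Next, $\partial_sQ^4=1-\kappa+c-v\ge0$. As $Q^4$ does not depend on $\eta_2$, its solutions of (16) have $\eta_1=0$, where $\partial_sQ^4=c$.

For $Q^2$, put $z=\eta_2-s\kappa N'$. Using $v'=N'+\kappa\eta_1N''$, we find

$$\begin{aligned}
\partial_sQ^2&=(1-\kappa)N+\kappa N'\,\big(\eta_1-aH'(z)\big),\\
\partial_1Q^2&=sN'+a'H(z)+s\kappa N''\,\big(\eta_1-aH'(z)\big),\\
\partial_2Q^2&=aH'(z).
\end{aligned}$$

On the support of $N'$ we have $0<a\le2\eta_1$, and always $0<H'\le1$. Hence $|\eta_1-aH'|\le\eta_1$ on that support, and $\partial_sQ^2\ge(1-\kappa-c)N\ge0$ everywhere.

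At a solution of (16), the first equation gives $\eta_1=aH'(z)$. The second then reduces to $z=\kappa a'H(z)$. Since $|\kappa a'|\le1$ and $|H(z)|<|z|$ for $z\neq0$, we get $z=0$. Thus $\eta_1=a(\eta_1)$, which forces $\eta_1>1$. There, $\partial_sQ^2=(1-\kappa)c\le2c$.

The assembly rule gives an $(A,18c/(1-\kappa))$-profile, and $c$ is arbitrarily small.

*Case 2: $\Sigma$ has rank one.* The matrix $A$ is congruent to $J+\operatorname{diag}(\varsigma,0)$ with $|\varsigma|$ arbitrarily small. Case 1, with $\kappa=-1$, gives a $(J,\varepsilon)$-profile. As shown above, it is also a profile for all matrices near $J$.

*Case 3: $\Sigma$ is definite.* After a congruence, $\Sigma=\pm I$. Then $A^{-1}=\varsigma I+t'J$ with $t'\ne0$, and (16) becomes

$$\nabla_\eta Q=\varsigma\eta+t'J\eta .$$

By Case 1 there is a $((t'J)^{-1},c)$-profile $Q^0$. Extend it by $Q^0(\eta,s+1)=Q^0(\eta,s)+1$, and put $R=\sup\|\nabla_\eta Q^0\|/|t'|$. Let $G$ be a smooth, radial, compactly supported function equal to $\varsigma\|\eta\|^2/2$ for $\|\eta\|\le R+1$. Put $C=\sup|G|$, and take an integer $k\ge2C/c$. The three paths

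$$s\,(G+C),\qquad C+G+Q^0(\eta,ks),\qquad C+k+(1-s)G+sC$$

join $0$ consecutively to $\Lambda=k+2C$. The first and the third have $s$-derivatives in $[0,kc]$.

For the second path, take the scalar product of the equation with $J\eta$. Since $G$ is radial, this gives $|t'|\,\|\eta\|^2\le\|\nabla_\eta Q^0\|\,\|\eta\|$, so $\|\eta\|\le R$. In this ball the equation reduces to $\nabla_\eta Q^0=t'J\eta$. The $s$-derivative at a solution is therefore less than $kc$.

The assembly rule gives an $(A,9c)$-profile, and $c$ is arbitrarily small. ∎
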